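# Scale-Invariant Sharpness Measures Are Generically Universal, Except in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\phi,\psi,\mu)$-sharpness measures of Tahmasebi et al. (2024) can represent every continuous function of the Hessian. They are also scale-invariant when $\mu$ has the form $f(v_1\cdots v_d)\,dv$. We ask whether the two properties hold together: is the invariant subclass universal among functions with the same symmetries? We show that this subclass sees a Hessian $H$ exactly through the law of the product $X_1\cdots X_d$, where $X\sim\mathcal N(0,H)$. On positive definite Hessians, it is universal if and only if $d\le3$, and universal outside a null set if and only if $d\ne4$. The obstruction is an unexpected invariance. The law of a product of four correlated Gaussians is preserved by the Regge symmetry of spherical tetrahedra, and generically exactly six inequivalent covariance matrices share each law. Finally, we give a modified family of invariant measures that is universal for the rescaling group of a feedforward ReLU network and remains finite at singular Hessians.

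## 1 Introduction

Sharpness-aware training penalizes the curvature of the loss in order to select minima that generalize (Foret et al., 2021). Curvature, however, depends on the parameterization. Rescaling the weights of a ReLU network can make the trace or top eigenvalue of the Hessian arbitrarily large without changing the predictor (Dinh et al., 2017). One would therefore like a family of sharpness measures that ignores rescalings and can express everything else.

Tahmasebi et al. (2024) address both requirements with one construction, which averages a function of the Hessian's quadratic form against a measure $\mu$ on perturbations. They prove universality using Gaussian and Dirac measures. They prove scale-invariance using measures $f(v_1\cdots v_d)\,dv$, with the determinant as the main example.

The measures used for universality are not invariant, so a natural question remains: *how much expressive power is left once $\mu$ is required to be invariant?* For instance, can their Frobenius regularizer be made scale-invariant within this class, by representing the Frobenius norm of the diagonally normalized Hessian?

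We answer these questions through the following contributions.

- We show that two Hessians are indistinguishable by the invariant class exactly when the corresponding products of Gaussians have the same law (Theorem 1).
- We prove that for $d=4$ this law is invariant under the Regge symmetry (Theorem 2). Universality holds for $d\le3$ and fails for every $d\ge4$, already for the normalized Frobenius norm (Theorem 3).
- We prove that for $d\neq4$ the law of the single scalar $X_1\cdots X_d$ determines a generic covariance matrix up to scaling and permutation. For $d=4$ it leaves exactly six possibilities (Theorem 4).
- We construct invariant measures that are universal for ReLU rescalings, including at singular Hessians (Theorem 5).

## 2 Related Work

Particular scale-invariant notions of sharpness were proposed by Tsuzuku et al. (2020) and Kwon et al. (2021), among others. To our knowledge, the expressive power of the invariant class of Tahmasebi et al. (2024) has not been studied.

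The law of a product of two correlated Gaussians is explicit (Nadarajah and Pogány, 2016). The closest identifiability results in higher dimension use more data than one scalar law. Abas (2026) studies recovery of correlations from labelled pair and triple absolute moments. Assaad (2026) recovers a polynomial, up to an orthogonal map, from its mixed moments on several correlated Gaussian vectors. Theorem 4 concerns products of linear forms and uses only the law at a single Gaussian vector. The pattern of our results resembles that for theta series of lattices, which are complete invariants in dimension at most three (Schiemann, 1997) and generically in all dimensions (Wolpert, 1978). In our problem, dimension four is exceptional even generically.

The Regge symmetry of tetrahedra was found by Ponzano and Regge (1968). It preserves volume in all three constant-curvature geometries; see Akopyan and Izmestiev (2019), and Rudenko (2022) for an algebro-geometric explanation. Bourjaily et al. (2020) note the resulting symmetry of a box Feynman integral. Theorem 2 shows that it preserves an entire probability distribution.

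Our proofs borrow three ideas. The regrouping of factors in Appendix B is a mutation of Laurent polynomials in the sense of Akhtar et al. (2012). The system of $d$ quadrics with one solution per orthant in Appendix D is the one used by Martínez and Ortega-Moreno (2026) for the polarization problem; see also Ouimet and Greaves (2026). The combinatorial reason that $d=4$ is special is the exceptional symmetry of the cut polytope on four vertices (Deza et al., 1991).

## 3 Background

### 3.1 Setting

We regard a sharpness measure as a function of the Hessian $H=\nabla^2L(x)$, with no assumption on the loss $L$. Let $\Omega$ be the set of positive semidefinite $d\times d$ matrices with positive diagonal, and let $\Omega_+\subset\Omega$ be the positive definite ones. We include singular matrices because Hessians along a manifold of minima are singular. Write

$$q_H(v)=\tfrac12v^tHv,\qquad P(v)=v_1\cdots v_d,\qquad R(H)_{ij}=\frac{H_{ij}}{\sqrt{H_{ii}H_{jj}}}.$$

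The correlation matrix $R(H)$ is the *normalized Hessian*. The convex set of positive definite correlation matrices is denoted by $\mathcal E$. For $\varepsilon\in\{\pm1\}^d$, let $O_\varepsilon$ be the open orthant with sign pattern $\varepsilon$.

### 3.2 Background on invariant sharpness measures

A $(\phi,\psi,\mu)$-sharpness measure has the form

$$S(H)=\phi\Big(\int\psi_1(q_H)\,d\mu_1,\ \dots,\ \int\psi_m(q_H)\,d\mu_m\Big),$$

where $\phi$ and the $\psi_\ell$ are continuous and the $\mu_\ell$ are Borel measures on $\mathbb R^d$. It is defined wherever the integrals converge absolutely. The following subclass is the one in Theorem 4 of Tahmasebi et al. (2024).

**Definition 1.** A sharpness measure is of *product type* if $d\mu_\ell(v)=f_\ell(P(v))\,dv$ for measurable functions $f_\ell\ge0$.

Write $H\cong H'$ if $H'=A^tHA$, where $A$ is a permutation matrix times a diagonal matrix of determinant one. Equivalently, $\prod_iH_{ii}=\prod_iH'_{ii}$, and $R(H)$ and $R(H')$ are conjugate by a signed permutation matrix with an even number of minus signs. Such an $A$ preserves $P$ and Lebesgue measure. Every product-type measure is therefore *symmetric*, meaning constant on $\cong$-classes.

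**Definition 2.** The product-type class is *universal on* $\mathcal A\subseteq\Omega_+$ if every continuous symmetric function on $\Omega_+$ agrees, on each compact subset of $\mathcal A$, with some product-type measure.

Natural symmetric targets include $\det H$ and the Frobenius norm, top eigenvalue and condition number of $R(H)$.

## 4 What Invariant Sharpness Measures See

For $H\in\Omega$, let $\Pi_H=X_1\cdots X_d$ with $X\sim\mathcal N(0,H)$. Write $H\sim H'$ if $\Pi_H$ and $\Pi_{H'}$ have the same law.

**Theorem 1 (Characterization of product-type measures).**

1. *For $H,H'\in\Omega$, we have $H\sim H'$ if and only if every product-type measure defined at both matrices takes the same value at them. In this case $\det H=\det H'$, $\prod_iH_{ii}=\prod_iH'_{ii}$, and $R(H)\sim R(H')$.*
2. *A continuous function on a compact set $\mathcal K\subset\Omega_+$ is of product type if and only if it is constant on $\sim$-classes. One can then take $\psi_\ell(t)=e^{-t}$, with $m$ and the measures $\mu_\ell$ depending only on $d$.*

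The proof is in Appendix A.

Universality thus becomes an identifiability question: does the law of a product of jointly Gaussian variables determine their covariance matrix up to $\cong$?

## 5 A Hidden Symmetry in Dimension Four

A $4\times4$ correlation matrix $R$ is the Gram matrix of the vertices of a possibly degenerate spherical tetrahedron, with edge lengths $\theta_{ab}=\arccos R_{ab}$. For $\{i,j,k\}=\{1,2,3\}$, record the half-sum and half-difference of opposite edges:

$$\sigma_i=\tfrac12(\theta_{i4}+\theta_{jk}),\qquad\delta_i=\tfrac12(\theta_{i4}-\theta_{jk}).$$

For a permutation $\tau$ of $\{1,2,3\}$, the *Regge map* $R\mapsto R^\tau$ permutes the half-sums and keeps the half-differences:

$$R^\tau_{i4}=\cos(\sigma_{\tau(i)}+\delta_i),\qquad R^\tau_{jk}=\cos(\sigma_{\tau(i)}-\delta_i),\qquad R^\tau_{aa}=1.$$

**Theorem 2 (Regge invariance of Gaussian products).** *For every $4\times4$ correlation matrix $R$ and every $\tau$, the matrix $R^\tau$ is a correlation matrix and $R^\tau\sim R$.*

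The proof is in Appendix B.

**Example 1.** For $0<t\le\pi/4$, put $a=\sin2t$ and $b=\sin t$. Exchanging $\sigma_1$ and $\sigma_2$ maps

$$R=\begin{pmatrix}1&0&0&a\\0&1&0&0\\0&0&1&0\\a&0&0&1\end{pmatrix}\quad\text{to}\quad R'=\begin{pmatrix}1&0&b&b\\0&1&-b&b\\b&-b&1&0\\b&b&0&1\end{pmatrix}.$$

No product-type measure distinguishes these matrices, although their spectra differ:

| | $R$ | $R'$ |
|---|---|---|
| Eigenvalues | $1\pm\sin2t,\ 1,\ 1$ | $1\pm\sqrt2\sin t$, each twice |
| Squared Frobenius norm | $4+8\sin^2t\cos^2t$ | $4+8\sin^2t$ |
| Condition number as $t\to\pi/4$ | $(4+o(1))/\cos^22t$ | $(4+o(1))/\cos2t$ |
| Rank at $t=\pi/4$ | $3$ | $2$ |

In particular, no product-type measure approximates the normalized condition number on $\Omega_+$ within a constant factor. At $t=\pi/4$, the theorem says that $g_1^2g_2g_3$ and $\frac12g_1g_2(g_1^2-g_2^2)$ have the same law for independent standard Gaussians $g_i$. As a check, both have second, fourth and sixth moments $3$, $945$ and $2338875$.

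## 6 Invariant Universality

Example 1 appears in the smallest possible dimension.

**Theorem 3 (Universality everywhere).** *If $d\le3$, the relations $\sim$ and $\cong$ coincide on $\Omega$, and the product-type class is universal on $\Omega_+$. If $d\ge4$, there are two matrices in $\Omega_+$ on which every product-type measure agrees but $\|R(\cdot)\|_F$ does not.*

The proof is in Appendix C.

One might expect the ambiguity to grow with the dimension, since one scalar law must encode about $d^2/2$ correlations. Our main result shows that it instead disappears almost everywhere as soon as $d\ge5$.

**Theorem 4 (Generic universality).** *For every $d$ there is a relatively closed Lebesgue-null set $N\subset\Omega_+$ such that the following holds for all $H\in\Omega_+\setminus N$.*

1. *If $d\ne4$, every $H'\in\Omega$ with $H'\sim H$ satisfies $H'\cong H$.*
2. *If $d=4$, the set $\{H'\in\Omega:H'\sim H\}$ consists of exactly six $\cong$-classes. They are represented by the matrices with the same diagonal as $H$ and with normalizations $R(H)^\tau$.*

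*Consequently, the product-type class is universal on a full-measure subset of $\Omega_+$ if and only if $d\neq4$.*

The proof is in Appendix D.

Only $H$ is required to be generic, and the competitor $H'$ is arbitrary. The proof extracts from the law an unlabelled set of $2^{d-1}$ critical values, one for each pair of opposite orthants. Any relabelling that occurs on a set of positive measure must be an automorphism of the folded $d$-cube. For $d\ge5$ all such automorphisms come from signed permutations. For $d=4$ there are six times as many, and the Regge maps realize all of them.

## 7 Universal Invariant Measures for ReLU Networks

ReLU networks are invariant under positive rescalings, so an invariant measure may treat orthants separately. This freedom removes the obstruction.

Let $\mathfrak g\subseteq\mathbb R^d$ be a subspace and $G=\{\operatorname{diag}(e^{\xi_1},\dots,e^{\xi_d}):\xi\in\mathfrak g\}$. Write $|s|=\sum_is_i$, and assume that

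$$\mathcal F=\{s\in\mathfrak g^\perp:\ s_i>0\text{ for all }i,\ |s|<1\}$$

is nonempty.

**Example 2.** In a feedforward ReLU network, $\mathfrak g$ is spanned by one vector per hidden neuron. This vector is $1$ on the neuron's incoming weights and bias and $-1$ on its outgoing weights. The indicator of a path from an input or a bias to an output is orthogonal to $\mathfrak g$. If every parameter lies on such a path, a small multiple of the sum of these indicators belongs to $\mathcal F$.

For $s\in\mathcal F$ and $\varepsilon\in\{\pm1\}^d$, define

$$d\mu_{s,\varepsilon}(v)=\mathbf 1_{O_\varepsilon}(v)\prod_i|v_i|^{s_i-1}\,dv,\qquad F_{s,\varepsilon}(H)=\int e^{-q_H}\,d\mu_{s,\varepsilon}.$$

**Theorem 5 (Universality for positive rescalings).**

1. *Each $\mu_{s,\varepsilon}$ is $G$-invariant, and $F_{s,\varepsilon}$ is finite and continuous on $\Omega$.*
2. *Two matrices $H,H'\in\Omega$ give the same value to all $F_{s,\varepsilon}$ if and only if $H'=DHD$ for some $D\in G$.*
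3. *Let $S$ be continuous on $\Omega$, with $S(DHD)=S(H)$ for all $D\in G$. On each compact $\mathcal K\subset\Omega$, it is a uniform limit of sharpness measures $\phi(F_{s^1,\varepsilon^1},\dots,F_{s^m,\varepsilon^m})$. If $\mathcal K\subset\Omega_+$, it equals one of them on $\mathcal K$.*

The proof is in Appendix E.

When $\mathfrak g=(1,\dots,1)^\perp$, these are just product-type measures cut into orthants. The information lost in Example 1 is therefore lost by adding up the orthants.

Although $\mu_{s,\varepsilon}$ has infinite mass, no truncation is needed to estimate $F_{s,\varepsilon}$. Polar coordinates give

$$F_{s,\varepsilon}(H)=F_{s,\varepsilon}(I)\;\mathbb E\big[(u^tHu)^{-|s|/2}\big],\qquad u_i=\varepsilon_i\sqrt{w_i},\quad w\sim\mathrm{Dirichlet}(s/2).$$

## 8 Conclusion

We determined when the scale-invariant class of Tahmasebi et al. (2024) is universal: everywhere for $d\le3$, almost everywhere for $d\ge5$, and not even almost everywhere for $d=4$. Splitting the measure into orthants gives universality for ReLU rescalings in every dimension. These results concern expressive power, and we make no claim about training performance. Two questions remain open. One is to describe the exceptional set in Theorem 4 for $d\ge5$. The other is to find the analogue of that theorem for generic Hessians of a fixed rank below $d$.

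## Appendix A. Proof of Theorem 1

We begin with two lemmas that are also used later. Throughout, $g\sim\mathcal N(0,I_d)$ and $X=H^{1/2}g$.

**Lemma 1.** *Let $s_i>0$ with $|s|<1$, and let $\kappa\in\{0,1\}^d$. For $H\in\Omega$,*

$$\int e^{-q_H(v)}\prod_i|v_i|^{s_i-1}\operatorname{sgn}(v_i)^{\kappa_i}\,dv=\prod_i\gamma_{\kappa_i}(s_i)\cdot\mathbb E\prod_i|X_i|^{-s_i}\operatorname{sgn}(X_i)^{\kappa_i},\tag{1}$$

*where $\gamma_0(a)=2\Gamma(a)\cos\frac{\pi a}2$ and $\gamma_1(a)=2\mathrm i\,\Gamma(a)\sin\frac{\pi a}2$ are nonzero for $0<a<1$. Both sides converge absolutely and are continuous on $\Omega$.*

*Proof.* For $1<r<1/|s|$, Hölder's inequality gives

$$\mathbb E\prod_i|X_i|^{-rs_i}\le\mathbb E|g_1|^{-r|s|}\prod_iH_{ii}^{-rs_i/2}<\infty.\tag{2}$$

If $H_n\to H$ in $\Omega$, the random variables on the right of (1) converge almost surely, and they are uniformly integrable by (2). Hence the right side is finite and continuous.

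For $0<a<1$, the Fourier transform of $|t|^{a-1}\operatorname{sgn}(t)^k$, as a tempered distribution and with kernel $e^{\mathrm ixt}$, is $\gamma_k(a)|x|^{-a}\operatorname{sgn}(x)^k$. If $H\succ0$, then $e^{-q_H}$ is the Fourier transform of the Schwartz density of $X$, and (1) follows.

For singular $H$, apply (1) to $H+\eta I$ and let $\eta\downarrow0$. On the left, use monotone convergence for $\kappa=0$ and then dominated convergence for the other $\kappa$. ∎

**Lemma 2.** *Let $u$ be uniform on the unit sphere and $Y_H=P(H^{1/2}u)$. The law of $\Pi_H$, the moments of $\Pi_H$, and the law of $Y_H$ determine one another. The same holds for $|\Pi_H|$ and $|Y_H|$.*

*Proof.* Taking $u=g/\|g\|$ gives $\Pi_H=\|g\|^dY_H$ with independent factors. So the moments of $\Pi_H$ determine those of $Y_H$. These determine the law of the bounded variable $Y_H$, which determines the law of $\Pi_H$. The argument for absolute values is identical. ∎

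*Proof of part 1.* Let $\lambda_H$ be the image of the measure $q_H(u)^{-d/2}\,du$ on the unit sphere under $u\mapsto P(u)q_H(u)^{-d/2}$. Both $q_H$ and $P$ are nonzero almost everywhere on the sphere, so $\lambda_H$ is well defined and has no mass at $0$. For nonnegative $\psi$ and $f$, polar coordinates give

$$\int\psi(q_H)f(P)\,dv=\frac12\int\!\!\int_0^\infty\psi(t)\,f(t^{d/2}z)\,t^{d/2-1}\,dt\,d\lambda_H(z).\tag{3}$$

Thus $\lambda_H$ determines all product-type measures at $H$. For $0<a<1/d$, consider the particular product-type measures

$$J_a^\pm(H)=\int_{\pm P>0}e^{-q_H}|P|^{a-1}\,dv=\tfrac12\Gamma(da/2)\int_{\pm z>0}|z|^{a-1}\,d\lambda_H(z).$$

Apply Lemma 1 with $s=(a,\dots,a)$ and with $\kappa=(0,\dots,0)$ and $(1,\dots,1)$. It shows that the pair $J^\pm_a(H)$ is finite and is an invertible linear image of the pair $\mathbb E[|\Pi_H|^{-a}\mathbf 1_{\pm\Pi_H>0}]$.

A positive measure on $(0,\infty)$ is determined by its Mellin transform on any open interval where the transform is finite. Therefore $\lambda_H$, the family $(J_a^\pm(H))_a$, and the law of $\Pi_H$ determine one another. This proves the equivalence.

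With $\psi(t)=e^{-t}$ and $f=1$, the left side of (3) is $(2\pi)^{d/2}(\det H)^{-1/2}\in(0,\infty]$. So $\det H$ is determined by the law. So is $\prod_iH_{ii}$, because

$$\mathbb E\log|\Pi_H|=\tfrac12\sum_i\log H_{ii}+d\,\mathbb E\log|g_1|.$$

Dividing $\Pi_H$ by $\prod_iH_{ii}^{1/2}$ then gives $R(H)\sim R(H')$. ∎

*Proof of part 2.* Necessity follows from part 1. For $H\succ0$,

$$M_k(H):=\int e^{-q_H}P^k\,dv=(2\pi)^{d/2}(\det H)^{-1/2}\,p_k(H^{-1}),$$

where $p_k(A)=\mathbb E\,\Pi_A^k$ is a polynomial in $A$. By Hilbert's basis theorem, the ideal generated by all $p_k(A)-p_k(A')$ is generated by those with $k\le K$, for some $K=K(d)$. Hence agreement of $M_0,\dots,M_K$ at $H$ and $H'$ implies agreement of all $M_k$. By (3), the finite, compactly supported measures $\lambda_H$ and $\lambda_{H'}$ then have the same moments, so $H\sim H'$.

Let $\mathcal I:\mathcal K\to\mathbb R^{2K+2}$ list the integrals with $\psi(t)=e^{-t}$ and $f(t)=|t|^k\mathbf 1_{\pm t>0}$ for $0\le k\le K$. This map is continuous, and its fibers are the $\sim$-classes in $\mathcal K$. Since $\mathcal K$ is compact, a continuous function constant on these fibers equals $\phi\circ\mathcal I$ with $\phi$ continuous on $\mathcal I(\mathcal K)$. Tietze's theorem extends $\phi$ to $\mathbb R^{2K+2}$. ∎

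## Appendix B. Proof of Theorem 2

We use the following part of Theorem 1.1 of Akopyan and Izmestiev (2019). Suppose a spherical tetrahedron has opposite edges of lengths $x,y$ and remaining edges of lengths $l_1,\dots,l_4$, and let $h=\frac12\sum_il_i$. Then there is a spherical tetrahedron whose corresponding edges have lengths $x,y,h-l_1,\dots,h-l_4$.

Exchanging two of the $\sigma_i$ is this operation followed by a relabelling of the vertices. Hence the Regge maps form an action of $S_3$ on $\mathcal E$ by analytic diffeomorphisms. By continuity, they send all correlation matrices to correlation matrices.

By Lemma 2 and continuity, it remains to show that $\mathbb E\,\Pi_R^k$ is invariant for $R\in\mathcal E$. After relabelling, it suffices to treat the exchange of $\sigma_1$ and $\sigma_3$. We repeatedly use the following consequence of the multinomial theorem.

$(\ast)$ The average of $(e^{\mathrm i\varphi}a+e^{-\mathrm i\varphi}b+c)^n$ over $\varphi\in[0,2\pi]$ depends only on $ab$ and $c$.

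Since $\mathbb E\,e^{\langle t,X\rangle}=e^{q_R(t)}$, the moment $\mathbb E\,\Pi_R^k$ is $(k!)^4/(2k)!$ times the coefficient of $(t_1t_2t_3t_4)^k$ in $q_R(t)^{2k}$. Substitute

$$t_1=e^{\mathrm i(\varphi/2+\xi)},\quad t_4=e^{\mathrm i(\varphi/2-\xi)},\quad t_2=e^{\mathrm i(-\varphi/2+\eta)},\quad t_3=e^{\mathrm i(-\varphi/2-\eta)}.$$

Among the monomials of degree $4k$, only $(t_1t_2t_3t_4)^k$ has nonzero average over $(\varphi,\xi,\eta)\in[0,2\pi]^3$. So the required coefficient is the average of $q_R^{2k}$.

Put $\alpha=\xi+\eta$ and $\beta=\xi-\eta$, which are independent and uniform modulo $2\pi$. Then

$$q_R=e^{\mathrm i\varphi}(\cos2\xi+\cos\theta_{14})+e^{-\mathrm i\varphi}(\cos2\eta+\cos\theta_{23})+C,$$

$$C=R_{12}e^{\mathrm i\alpha}+R_{34}e^{-\mathrm i\alpha}+R_{13}e^{\mathrm i\beta}+R_{24}e^{-\mathrm i\beta}.$$

By the sum-to-product formula, the product of the two brackets in $q_R$ equals $A_+A_-$, where

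$$A_\pm=2\cos\big(\xi\pm\tfrac{\theta_{14}}2\big)\cos\big(\eta\pm\tfrac{\theta_{23}}2\big)=\cos(\alpha\pm\sigma_1)+\cos(\beta\pm\delta_1).$$

By $(\ast)$, we may replace $q_R$ by $Q=e^{\mathrm i\varphi}A_++e^{-\mathrm i\varphi}A_-+C$. Now use the identity

$$e^{\mathrm i\varphi}\cos(\alpha+x)+e^{-\mathrm i\varphi}\cos(\alpha-x)=e^{\mathrm i\alpha}\cos(\varphi+x)+e^{-\mathrm i\alpha}\cos(\varphi-x).$$

It gives $Q=e^{\mathrm i\alpha}U_++e^{-\mathrm i\alpha}U_-+e^{\mathrm i\beta}V_++e^{-\mathrm i\beta}V_-$, with

$$U_\pm=\cos(\varphi\pm\sigma_1)+\cos(\sigma_3\mp\delta_3),\qquad V_\pm=\cos(\varphi\pm\delta_1)+\cos(\sigma_2\mp\delta_2).$$

The functions $V_\pm$ involve neither $\sigma_1$ nor $\sigma_3$. By $(\ast)$ in the variable $\alpha$, the average of $Q^{2k}$ depends on $\sigma_1$ and $\sigma_3$ only through

$$U_+U_-=4\cos\tfrac{\varphi+\sigma_1+\sigma_3-\delta_3}2\,\cos\tfrac{\varphi+\sigma_1-\sigma_3+\delta_3}2\,\cos\tfrac{\varphi-\sigma_1+\sigma_3+\delta_3}2\,\cos\tfrac{\varphi-\sigma_1-\sigma_3-\delta_3}2.$$

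Exchanging $\sigma_1$ and $\sigma_3$ swaps the two middle factors and fixes the others. ∎

## Appendix C. Proof of Theorem 3

Clearly $\cong$ implies $\sim$. By Theorem 1, it suffices to prove the converse for correlation matrices. The case $d=1$ is trivial, and for $d=2$ we have $\mathbb E\,\Pi_R=R_{12}$.

For $d=3$, let $r_1,r_2,r_3$ be the off-diagonal entries. Put $a=\sum_ir_i^2$, $b=\sum_{i<j}r_i^2r_j^2$ and $p=r_1r_2r_3$. Direct expansion and Wick's formula give

$$\det R=1-a+2p,\qquad\mathbb E\,\Pi_R^2=1+2a+8p,$$

$$\mathbb E\,\Pi_R^4=27+216a+72a^2+720b+1728p+1152ap+1728p^2.$$

All three quantities are determined by the law of $\Pi_R$, the first by Theorem 1. The first two give $a$ and $p$, and the third then gives $b$. We thus know the multiset $\{r_1^2,r_2^2,r_3^2\}$ and the product $p$. This determines $(r_1,r_2,r_3)$ up to permutations and changes of two signs. The latter are conjugations by matrices such as $\operatorname{diag}(1,-1,-1)$, so $R$ is determined up to $\cong$. Universality follows from Theorem 1(2).

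For $d\ge4$, take $R\oplus I_{d-4}$ and $R'\oplus I_{d-4}$, with $R,R'$ as in Example 1 and $t<\pi/4$. Multiplying by the same independent factor preserves equality in law, while the Frobenius norms still differ. ∎

## Appendix D. Proof of Theorem 4

By Theorem 3 we may assume $d\ge4$. By Theorem 1, any $H'\sim H$ is positive definite, has the same diagonal product as $H$, and satisfies $R(H')\sim R(H)$. It therefore suffices to work in $\mathcal E$ and pull the exceptional set back under $H\mapsto R(H)$. We view $\mathcal E$ as an open subset of $\mathbb R^{d(d-1)/2}$.

**Step 1: The law reveals a set of critical values.** For $R\in\mathcal E$, define

$$c_\varepsilon(R)=\max\{|P(x)|:x\in O_\varepsilon,\ x^tR^{-1}x=1\}.$$

Since $c_{-\varepsilon}=c_\varepsilon$, we index these numbers by $\mathcal V=\{\pm1\}^d/\{\pm1\}$.

On $O_\varepsilon$, the function $\sum_i\log|x_i|-\frac12x^tR^{-1}x$ has negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. It thus has a unique critical point $x_\varepsilon$, which depends analytically on $R$. The vector $y_\varepsilon=R^{-1}x_\varepsilon$ has entries $1/(x_\varepsilon)_i$, so it solves

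$$y_i(Ry)_i=1,\qquad i=1,\dots,d.\tag{4}$$

By Lagrange multipliers, $x_\varepsilon/\sqrt d$ is the only critical point of $|P|$ on the part of the ellipsoid in $O_\varepsilon$. Hence $\log c_\varepsilon$ differs from the maximum of the function above by a constant depending only on $d$. It is therefore analytic, and its derivative in a direction $\dot R$ is

$$D\log c_\varepsilon(R)[\dot R]=\tfrac12\,y_\varepsilon^t\dot R\,y_\varepsilon.\tag{5}$$

**Claim 1.** *The law of $|\Pi_R|$ determines the set $\{c_\varepsilon(R):\varepsilon\in\mathcal V\}$.*

*Proof.* By Lemma 2, the law determines

$$T(t)=\Pr(|Y_R|>t)=\sum_{\varepsilon\in\{\pm1\}^d}T_\varepsilon(t),\qquad T_\varepsilon(t)=\Pr\big(R^{1/2}u\in O_\varepsilon,\ |Y_R|>t\big).$$

On the corresponding piece of the sphere, $|Y_R|$ is a proper submersion over $(0,c_\varepsilon)$. So $T_\varepsilon$ is smooth on $(0,c_\varepsilon)$, and it vanishes on $[c_\varepsilon,\infty)$. Since $|Y_R|$ is Lipschitz in $u$, a small cap around the maximizer gives $T_\varepsilon(t)\ge\eta(c_\varepsilon-t)^{d-1}$ for some $\eta>0$ and all $t$ slightly below $c_\varepsilon$.

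Thus $T$ is smooth on $(0,\infty)$ away from the $c_\varepsilon$. Suppose it were smooth near one such value $c$. Then $\sum_{\varepsilon:c_\varepsilon=c}T_\varepsilon$ would be smooth near $c$ and zero to its right, so it would vanish to infinite order at $c$. This contradicts the lower bound. Hence the $c_\varepsilon$ are exactly the singular points of $T$ in $(0,\infty)$. ∎

At $R=I$ we have $y_\varepsilon=\varepsilon$, and (5) becomes $\sum_{i<j}\dot R_{ij}\varepsilon_i\varepsilon_j$. These linear forms are distinct for distinct elements of $\mathcal V$. Consequently, the $2^{d-1}$ numbers $c_\varepsilon(R)$ are pairwise distinct outside a closed null set $N_0\subset\mathcal E$.

For a permutation $\pi$ of $\mathcal V$, let

$$Z_\pi=\{(R,R')\in\mathcal E^2:\ \det R'=\det R,\ \ c_\varepsilon(R')=c_{\pi\varepsilon}(R)\text{ for all }\varepsilon\}.$$

Claim 1 gives the following.

$(\dagger)$ If $R\notin N_0$, $\det R'=\det R$, and $|\Pi_{R'}|$ has the law of $|\Pi_R|$, then $(R,R')\in Z_\pi$ for some $\pi$.

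**Step 2: Labelled critical values determine $R$ locally.**

**Claim 2.** *The map $\Phi(R)=\big(\det R,(\log c_\varepsilon(R))_{\varepsilon\in\mathcal V}\big)$ is an immersion at every point of $\mathcal E$.*

*Proof.* Let $\dot R$ be symmetric with zero diagonal, and suppose that $y^t\dot Ry$ vanishes at all $2^d$ points $y_\varepsilon$. By (5), it suffices to show that $\dot R=0$.

Let $\mathcal J\subset\mathbb C[y_1,\dots,y_d]$ be the ideal of these points, which has codimension $2^d$ as a vector subspace. The ideal $\mathcal J^{\rm top}$ generated by the top-degree forms of its elements has the same codimension. By (4), $\mathcal J^{\rm top}$ contains the quadrics $h_i=y_i(Ry)_i$.

These quadrics have no common nonzero complex zero. Indeed, such a zero, restricted to its support, would lie in the kernel of a principal submatrix of $R$. By Bézout's theorem, $(h_1,\dots,h_d)$ also has codimension $2^d$, so it equals $\mathcal J^{\rm top}$.

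The form $y^t\dot Ry$ is homogeneous and lies in $\mathcal J$, hence in $\mathcal J^{\rm top}$. Thus $y^t\dot Ry=\sum_ia_ih_i$ for constants $a_i$. Comparing coefficients of $y_i^2$ gives $a_i=\dot R_{ii}=0$. ∎

**Step 3: Continuation to the identity.** Let $\mathrm{pr}:Z_\pi\to\mathcal E$ be the first projection. It is proper, and hence closed, because $\{R'\in\mathcal E:\det R'\ge\eta\}$ is compact for each $\eta>0$. Let $Z_\pi^\circ$ be the set of points near which $Z_\pi$ is the graph of an analytic map defined on an open subset of $\mathcal E$. Call $\pi$ *active* if $Z^\circ_\pi\neq\emptyset$.

**Claim 3.** *The set $N_\pi=\mathrm{pr}(Z_\pi\setminus Z_\pi^\circ)$ is closed and null. If $\pi$ is active, then $Z_\pi^\circ$ is connected and contains $(I,I)$.*

*Proof.* Write the equations of $Z_\pi$ as $\Phi(R')=\Phi^\pi(R)$, where $\Phi^\pi$ is $\Phi$ with its coordinates permuted. Fix $(R_0,R_0')\in Z_\pi$. By Claim 2, $\Phi$ embeds a neighborhood $V'$ of $R'_0$ as the zero set of an analytic map $h$ on an open set $U\ni\Phi(R_0')$. Choose a connected open neighborhood $V$ of $R_0$ with $\Phi^\pi(V)\subset U$.

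Then $Z_\pi\cap(V\times V')$ is the graph of $(\Phi|_{V'})^{-1}\circ\Phi^\pi$ over the zero set of $h\circ\Phi^\pi$ in $V$. By analyticity, this zero set is either all of $V$ or null. In the first case, every point of $Z_\pi\cap(V\times V')$ lies in $Z_\pi^\circ$. In the second case, none does.

Hence $Z_\pi^\circ$ is open and closed in $Z_\pi$. It follows that $N_\pi$ is closed, and it is null because countably many boxes of the second kind cover $Z_\pi\setminus Z_\pi^\circ$.

Each component of the manifold $Z_\pi^\circ$ is open and closed in $Z_\pi$. Its projection is therefore open and closed in $\mathcal E$, and so equals $\mathcal E$. In particular, the component contains a point $(I,R')$. Here $\det R'=1$, so $R'=I$ by the equality case of Hadamard's inequality. Every component thus contains $(I,I)$. ∎

**Step 4: Counting active permutations.** Let $\pi$ be active. By Claim 3, $\Phi^\pi=\Phi\circ\chi$ near $I$, for an analytic map $\chi$ with $\chi(I)=I$. Differentiating at $I$ shows that $\pi$ preserves the space of functions on $\mathcal V$ spanned by the $\varepsilon_i\varepsilon_j$ with $i<j$.

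These functions are orthonormal for the uniform measure. Since $\pi$ acts orthogonally, it preserves the kernel function of the orthogonal projection onto their span, namely

$$\sum_{i<j}\varepsilon_i\varepsilon_j\varepsilon_i'\varepsilon_j'=\tfrac12\big(\langle\varepsilon,\varepsilon'\rangle^2-d\big).$$

So $\pi$ is an automorphism of the *folded cube*, the graph on $\mathcal V$ in which $\varepsilon$ and $\varepsilon'$ are adjacent when $|\langle\varepsilon,\varepsilon'\rangle|=d-2$.

For $d=4$ this graph is $K_{4,4}$, which has $2\cdot24^2=1152$ automorphisms.

For $d\ge5$, write it as the Cayley graph of $\mathbb F_2^d/\langle(1,\dots,1)\rangle$ with generators $e_1,\dots,e_d$. For $i\neq j$, the only common neighbors of $z+e_i$ and $z+e_j$ are $z$ and $z+e_i+e_j$. An automorphism fixing $z$ and its neighbors therefore fixes all neighbors of each $z+e_i$. By connectedness it is the identity. Hence there are at most $2^{d-1}d!$ automorphisms.

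**Step 5: The known symmetries account for every active permutation.** Let $\mathcal B$ be the group of conjugations of $\mathcal E$ by signed permutation matrices. Only $\pm I$ act trivially, so $|\mathcal B|=2^{d-1}d!$. For $d\ge5$, let $\mathcal W=\mathcal B$. For $d=4$, let $\mathcal W$ consist of the maps $R\mapsto b(R^\tau)$ with $b\in\mathcal B$ and $\tau\in S_3$.

As in Example 1, a nontrivial Regge map sends some matrix with one nonzero entry above the diagonal to a matrix with four. It is therefore not in $\mathcal B$, and $|\mathcal W|=192\cdot6=1152$ when $d=4$. In both cases, $|\mathcal W|$ equals the upper bound from Step 4.

Every $w\in\mathcal W$ is analytic and preserves the determinant and the law of $|\Pi_R|$, by Theorems 1 and 2. By $(\dagger)$, there is a permutation $\pi_w$ with $(R,w(R))\in Z_{\pi_w}$ for a set of $R$ of positive measure. By analyticity, this holds for all $R$.

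The local description in Claim 3 shows that the graph of $w$ is an open and closed subset of $Z_{\pi_w}^\circ$. Since $Z_{\pi_w}^\circ$ is connected, it equals this graph. Thus $w\mapsto\pi_w$ is injective. By the count in Step 4, every active permutation is some $\pi_w$.

Now let $R\notin N_0\cup\bigcup_\pi N_\pi$ and $R'\sim R$. By $(\dagger)$, the pair $(R,R')$ lies in some $Z_\pi^\circ$. Hence $R'=b(R^\tau)$ for some $b\in\mathcal B$, where we read $R^\tau=R$ if $d\ge5$.

**Step 6: Signs and conclusion.** We check that $b$ can be represented with an even number of minus signs. For odd $d$, replace its matrix by the negative if necessary.

For even $d$, suppose the number of minus signs is odd. Then $\Pi_{R'}$ has the law of $-\Pi_R$, so $Y_R$ has a symmetric law and $\max Y_R=-\min Y_R$. The sign of $P$ is the same on $O_\varepsilon$ and $O_{-\varepsilon}$, so two distinct elements of $\mathcal V$ have the same value $c_\varepsilon(R)$. This contradicts $R\notin N_0$.

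We conclude that $R'\cong R^\tau$, which proves part 1. For $d=4$, also exclude the closed null set on which two distinct maps in $\mathcal W$ agree. The six matrices $R^\tau$ then lie in distinct $\cong$-classes. Together with Theorem 2, this proves part 2.

For $d\ne4$, universality on $\Omega_+\setminus N$ follows from Theorem 1(2). For $d=4$, let $\tau$ be the transposition of Example 1. By analyticity, $\|R^\tau\|_F\ne\|R\|_F$ for almost every $R$. The Regge map, extended to $\Omega_+$ by keeping the diagonal, is a diffeomorphism. So every full-measure set contains a pair $H\sim H'$ with different normalized Frobenius norms, and universality fails on it. ∎

## Appendix E. Proof of Theorem 5

*Part 1.* For $D=\operatorname{diag}(e^{\xi_1},\dots,e^{\xi_d})$ with any $\xi\in\mathbb R^d$, and for any Borel set $A$, a change of variables gives

$$\mu_{s,\varepsilon}(DA)=e^{\langle s,\xi\rangle}\mu_{s,\varepsilon}(A),\qquad F_{s,\varepsilon}(DHD)=e^{-\langle s,\xi\rangle}F_{s,\varepsilon}(H).\tag{6}$$

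Since $s\perp\mathfrak g$, this proves invariance. Almost everywhere, $\mathbf 1_{O_\varepsilon}(v)=2^{-d}\prod_i(1+\varepsilon_i\operatorname{sgn}v_i)$. So for fixed $s$, the functions $F_{s,\varepsilon}$ and the integrals in (1) have the same linear span. Finiteness and continuity follow from Lemma 1.

*Part 2.* One direction is (6). For the other, Lemma 1 shows that the values $F_{s,\varepsilon}(H)$ determine

$$\mathbb E\Big[\operatorname{sgn}(X_iX_j)\prod_k|X_k|^{-s_k}\Big],\qquad i\ne j,\quad s\in\mathcal F.$$

Let $s\to0$ along a ray in $\mathcal F$. By (2), the random variables are bounded in $L^2$ once $|s|\le1/4$. The limit is therefore $\mathbb E\operatorname{sgn}(X_iX_j)$, which equals $\frac2\pi\arcsin R(H)_{ij}$ by Sheppard's formula.

If all $F_{s,\varepsilon}$ agree at $H$ and $H'$, it follows that $R(H)=R(H')$. Thus $H'=DHD$ with $D=\operatorname{diag}(e^{\xi_1},\dots,e^{\xi_d})$ for some $\xi\in\mathbb R^d$. Since $F_{s,\varepsilon}>0$, equation (6) gives $\langle s,\xi\rangle=0$ for all $s\in\mathcal F$. The set $\mathcal F$ is nonempty and open in $\mathfrak g^\perp$, so $\xi\in\mathfrak g$.

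*Part 3.* By part 2, $S$ is constant on the common level sets of the $F_{s,\varepsilon}$. The Stone–Weierstrass theorem, applied to the quotient of $\mathcal K$ by these level sets, shows that $S$ is a uniform limit of polynomials in the $F_{s,\varepsilon}$.

If $\mathcal K\subset\Omega_+$, enclose it in $\mathcal K'=\{\eta I\preceq H\preceq\eta^{-1}I\}$ for some $\eta>0$. Each $F_{s,\varepsilon}$ is real analytic on $\Omega_+$, because its defining integral is holomorphic where $\operatorname{Re}H\succ0$. The ring of germs of real analytic functions along a compact semianalytic set is Noetherian (Frisch, 1967).

Apply this to $\mathcal K'\times\mathcal K'$. Finitely many of the differences $F_{s,\varepsilon}(H)-F_{s,\varepsilon}(H')$ generate the same ideal as all of them. Hence finitely many $F_{s,\varepsilon}$ already separate the $G$-orbits in $\mathcal K$. As in the proof of Theorem 1(2), $S$ is a continuous function of these on $\mathcal K$. ∎
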